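# Similarity Caching: The Approximation Ratio of qLRU-ΔC for Metric Costs and Vanishing q

Claude

*Autonomous unpublished manuscript*

**Abstract**—The similarity caching policy qLRU-ΔC is known to reach a locally optimal configuration as $q\to0$, but only under the characteristic time and exponentialization approximations. We ask how far the actual policy is from the global optimum. We assume i.i.d. requests, metric approximation costs on a compact catalog, and $q\to0$. For a cache of size $k$, the worst-case ratio between the long-run cost and the minimum cost is $\Theta(k)$ in general metrics, $\Theta(k^{\sqrt2-1})$ in Euclidean spaces of unrestricted dimension, and $O(\log^2k)$ in fixed dimension. We find the exact order for every $\ell_p$ space. These upper bounds need a condition that holds if evictions precede refreshes, or if approximation costs are at most half the retrieval cost. Without this condition, and in every metric, the cost is $O(\log^2k)$ times the optimum for $k-1$ slots. The closely related policy RND-LRU has no such guarantee, even on the line.

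## I. Introduction

A similarity cache may answer a request with a stored object close to the requested one, and pays for the mismatch. The idea originates in image retrieval and contextual advertising [2], [3], and is now also used for language model queries [4]. Neglia, Garetto, and Leonardi [1] formalized the problem and, building on [5], proposed qLRU-ΔC. This policy keeps only an ordered list of $k$ objects. It admits a request with probability proportional to its approximation cost, and refreshes a stored object with probability proportional to the cost that the object has just saved.

Theorem V.5 of [1] states that qLRU-ΔC stores a locally optimal set when the admission parameter $q$ vanishes. For metric costs, local optima are within a factor 5 of the global one [11], which suggests a constant approximation ratio. That theorem, however, concerns an approximate model in which the capacity constraint holds only on average.

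Later work has not, to our knowledge, bounded the ratio of the actual policy. The analysis of RND-LRU in [6] also relies on a timer approximation, while [7]–[9] design different policies, based on gradients or on learning. The distribution-free bounds of Franaszek and Wagner [10] are in the spirit of ours, but concern exact caching. In clustering, sampling in proportion to cost goes back to [12], [13]. The closest algorithm is LocalSearch++ [14], [15], which samples a center in this way and attains a constant ratio. It evaluates the cost of every swap and accepts only improvements. By contrast, qLRU-ΔC never evaluates the cost of a configuration, and it keeps making harmful swaps forever.

Is the ratio of qLRU-ΔC constant? Does it depend on the geometry of the catalog? Is the policy any better than RND-LRU, which performs almost identically in the experiments of [1]? For i.i.d. requests and metric costs, our contributions are the following:

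1. we give catalogs with a unique local optimum on which the ratio is polynomial in $k$, for every $q$;
2. we show that, as $q\to0$, one spare slot brings the ratio down to $O(\log^2k)$ in every metric;
3. under Condition (E) of Sect. II, we prove that the ratio as $q\to0$ is $\Theta(k)$ in general metrics and $\Theta(k^{K_p-1})$ in $\ell_p$, where $K_p=2^{\max(1/p,\,1-1/p)}$, and that in fixed dimension it lies between $\Omega(\log k/\log\log k)$ and $O(\log^2k)$;
4. we show that RND-LRU, tuned as in [1], has unbounded ratio for every $k\ge3$, even against the best set of three objects.

The main difficulty is that no formula is available for the stationary law, and distances and popularities may span arbitrarily many scales. We use instead a balance inequality between the logarithms of insertion and eviction distances.

Section II presents the model and Sect. III the lower bounds. Sections IV and V give the upper bounds with and without a spare slot. The two long proofs are in the appendices.

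## II. Main assumptions

The catalog $\mathcal X$ is a compact metric space, finite or not, whose metric is the approximation cost $C_a$. We normalize the retrieval cost to $C_r=1$, so the service cost is the metric $d=\min(C_a,1)$. Requests arrive as a unit-rate Poisson process and are i.i.d. with law $\lambda$. The cache holds a set $S$ of $k\ge2$ objects. We write $S-v$ and $S+x$ for removal and addition, and define
$$C(S)=\int d(x,S)\,\lambda(dx),\qquad \mathrm{OPT}_n=\min_{|S|\le n}C(S),$$
$$\Delta_v(S)=C(S-v)-C(S),\qquad \Delta_{\min}(S)=\min_{v\in S}\Delta_v(S).$$
Throughout, $L=1+\ln k$, and $\lesssim$ hides absolute constants.

The policy orders $S$ in a queue. Upon a request $x$ it tosses two independent coins:

- **Refresh:** the object $v$ nearest to $x$ moves to the front with probability $d(x,S-v)-d(x,S)$, which is zero in case of a tie.
- **Insertion:** with probability $q\,d(x,S)$, where $0<q\le1$, $x$ enters at the front and the tail is evicted.

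The order of refresh and eviction matters only when an inserted request also refreshes the tail. We allow both orders. Section V alone needs the following.

**Condition (E).** Given the queue and an inserted request, the object that was at the tail when the request arrived is evicted with probability at least $1/2$.

This holds if eviction comes first. It holds under either order if $C_a\le C_r/2$, and also for exact caching.

The queue is a Markov chain on the compact space $\mathcal X^k$. We allow repeated entries for compactness, although the policy never creates any. For a stationary law $\pi$, let $\bar C=\mathbb E_\pi C(S)$.

The transition operator preserves continuity. By the strong law for martingales, every weak limit of the empirical law of the queue is therefore stationary w.p. 1, as in [16]. A request costs 1 if it is inserted and $d(x,S)$ otherwise. Hence, from any initial state, w.p. 1 all limit points of the time-average cost lie between $\inf_\pi\bar C$ and $(1+q)\sup_\pi\bar C$.

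The *approximation ratio* on a class of instances is the supremum of
$$\limsup_{q\to0}\ \sup_\pi\ \bar C/\mathrm{OPT}_k$$
over the instances of the class with $\mathrm{OPT}_k>0$.

We will often move requests to nearby centers. Let $O=\{o_i\}$ be a finite set whose Voronoi cells have masses $\lambda_i$. Since $d(\cdot,S-v)-d(\cdot,S)$ is 2-Lipschitz,
$$\Big|\Delta_v(S)-\sum_i\lambda_i\big[d(o_i,S-v)-d(o_i,S)\big]\Big|\le2C(O).\tag{1}$$

## III. Lower bounds

The catalogs in this section have $k+1$ objects. The bounds hold for every $q$, for both orders, and for every stationary law on queues of distinct objects.

### A. A star

**Theorem III.1.** *Let $1<K\le2$ and $a=1/(2k)$. Take $k$ leaves at mutual distance $Ka$, each with popularity $w$, and a hub at distance $a$ from every leaf, with popularity $\epsilon=wk^{1-K}$. Then $\bar C\gtrsim k^{K-1}\mathrm{OPT}_k$.*

*Proof.* Storing the leaves gives $\mathrm{OPT}_k\le\epsilon a$. An absent hub is inserted after mean time $1/(q\epsilon a)$. While the hub is stored, one leaf is missing, the cost is $wa$, and insertions occur at rate $qwa$. It suffices to show that a visit of the hub has mean length $\gtrsim1/(q\epsilon a)$.

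During a visit, let each request for a leaf *ring* with probability $a$. A ring refreshes the leaf if it is stored, and inserts it with probability $q$ otherwise. The leaves thus have independent Poisson clocks of rate $wa$. Requests for the missing leaf that do not ring refresh the hub at rate $\alpha wa$, where $\alpha=(1-a)(K-1)$. This rate does not depend on which leaf is missing, so it gives the hub a further independent clock.

The hub can be evicted only if $k-1$ different leaves have rung since its own clock last did. Looking backwards from a fixed time, this has probability at most
$$\prod_{i=2}^k\frac{i}{i+\alpha}\lesssim k^{-\alpha}\lesssim k^{1-K}.$$
So the visit ends within time $t$ with probability $\lesssim qwa\,k^{1-K}t=q\epsilon a\,t$, and the claim follows. ∎

The set of leaves is the only local optimum, because $\epsilon<w$. In the approximate model of [1], all $k+1$ objects can be stored at once, which exposes the hub as redundant. In the actual cache some leaf is missing whenever the hub is present, and the requests for that leaf keep refreshing the hub.

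For $K=K_p$ the star embeds in $\ell_p$, with the hub at the origin. Use scaled basis vectors if $p\le2$, and scaled rows of a Hadamard matrix if $p\ge2$.

### B. Catalogs on the line

**Theorem III.2.** *For large $k$ there is an exact caching instance, realizable on the line, with $\bar C\gtrsim\frac{\ln k}{\ln\ln k}\mathrm{OPT}_{k-1}$.*

*Proof.* Take $k+1$ integer points. Two are light, with popularity $w$. The others have popularity $Bw$, where $B=\ln k/(2\ln\ln k)$. Then $\mathrm{OPT}_{k-1}=2w$.

A light object is at the tail only if $k-2$ heavy ones have been requested since its last request. The probability of this is at most $2\prod_{i=2}^{k-1}i/(i+1/B)\lesssim(\ln k)^{-2}$. Light objects are therefore evicted, and hence inserted, at rate $\lesssim qBw(\ln k)^{-2}$. It follows that a light object is missing with probability $\lesssim B(\ln k)^{-2}=o(1)$. Thus $\bar C\ge(1-o(1))Bw$. ∎

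RND-LRU [3], tuned as in [1, Sect. V-B], inserts $x$ with probability $q\,d(x,S)$ and otherwise refreshes a nearest object.

**Theorem III.3.** *For every $k\ge3$, the ratio $\bar C/\mathrm{OPT}_3$ of RND-LRU is unbounded on the line.*

*Proof.* Give popularity $\mu$ to each of the points $\pm1/2$. Spread the rest uniformly over $k-1$ equally spaced *inner* points in $[0,\mu^{3/2}]$. Then $\mathrm{OPT}_3\le\mu^{3/2}$.

An inner point is at the tail only if an outer point has been requested more recently, which has probability $O_k(\mu)$. Let $g$ be the probability that the missing point is inner. The flow into this situation is at most $q\mu\cdot O_k(\mu)$. The flow out of it is at least $q\,\Omega_k(\mu^{3/2})(g-O_k(\mu))$. Hence $g=O_k(\sqrt\mu)$, and $\bar C\ge(1/2-o(1))\mu$ as $\mu\to0$. ∎

## IV. Performance with one spare slot

**Theorem IV.1.** *For every instance, both orders, and every stationary law,*
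$$\bar C\lesssim L\cdot\mathrm{OPT}_{k-1}+L^2\,(\mathrm{OPT}_k+k^2q).$$

Put $\Gamma=\mathrm{OPT}_k+k^2q$. Our upper bounds are trivial unless $\bar C>\Gamma$, which we assume from now on. Then $q<1/k^2$ and
$$\eta:=\sqrt{\Gamma/\bar C}<1.$$

### A. The insertion chain

Observe the stationary process at its insertion times. The queues just after the insertions form a stationary Markov chain (the Palm version), to which $\mathbb P$ and $\mathbb E$ now refer.

*Step* $n$ starts from the set $S_n$, with history $\mathcal F_n$, and lasts a time $\tau_n$. It ends when a request $x_n$ is inserted and an object $z_n$ is evicted. Let $t_n$ be the tail when $x_n$ arrives, and let $C_n=C(S_n)$. The pair $(S_n,x_n)$ has law
$$\pi(dS)\,d(x,S)\,\lambda(dx)/\bar C.\tag{2}$$
Define the 1-Lipschitz function $\rho(x)=\mathbb E_\pi d(x,S)$. Then
$$\mathbb E[1/C_n]\le1/\bar C,\qquad x_n\text{ and }z_n\text{ both have law }\rho\,\lambda/\bar C.\tag{3}$$
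The statement about $z_n$ follows from the stationarity of $\sum_{v\in S_n}f(v)$ for bounded $f$.

Given $\mathcal F_n$, the time $\tau_n$ is exponential with rate $qC_n$. Requests that are not inserted refresh the objects according to independent Poisson processes, with rates $\Delta'_v\in[(1-q)\Delta_v,\Delta_v]$. Extend these processes backwards beyond the start of the step.

The *age* of $v$ is the time from the last point of its process to the end of the step. It equals $A_v=\xi_v/\Delta'_v$, where the $\xi_v$ are i.i.d. unit exponentials. Given $\mathcal F_n$, the vector $\xi$, the time $\tau_n$, and the request $x_n$ with its refresh coin are independent. Let $T_n=\max_vA_v$. When $x_n$ arrives, the objects with $A_v<\tau_n$ are at the front of the queue, in order of age.

**Lemma IV.2.** *With marginal costs evaluated at $S_n$,*
$$\mathbb E[\Delta_{t_n}\mid\mathcal F_n]\le3L\Delta_{\min}+2\Gamma/k,\qquad \mathbb P(z_n\ne t_n\mid\mathcal F_n)\le\mathbb E[\Delta_{t_n}\mid\mathcal F_n]/C_n.$$

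*Proof.* The tail either has age at least $\tau_n$ or is the oldest object. The first case contributes at most $\sum_v\Delta_v\,qC_n/(qC_n+\Delta'_v)\le2kq\le2\Gamma/k$.

The second case contributes nothing if $\Delta_{\min}=0$. Otherwise let $v_0$ attain $\Delta_{\min}$, and let $v^*$ be the oldest of the other objects. Given their ages, $v^*$ is older than $v_0$ with probability at most $\Delta_{\min}A_{v^*}$. Moreover $\Delta_{v^*}A_{v^*}\le2\max_v\xi_v$, whose mean is at most $2L$. The contribution is thus at most $(1+2L)\Delta_{\min}$.

Finally, $z_n\ne t_n$ requires $x_n$ to refresh $t_n$. Given $\mathcal F_n$ and $t_n$, the request $x_n$ has density at most $1/C_n$ with respect to $\lambda$. So this has probability at most $\Delta_{t_n}/C_n$. ∎

### B. A costly cache makes costly evictions

The loss caused by the $n$-th eviction is
$$\Lambda_n=\Delta_{z_n}(S_n+x_n)\le\min\big(\Delta_{z_n}(S_n),\,C_{n+1}\big).$$
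If the policy is far from optimal, a typical eviction must lose a constant fraction of the whole average cost.

**Theorem IV.3.** *If $L\eta\le\theta<1$, then $\mathbb P(\Lambda_n\le\theta\bar C)\lesssim1/\ln(1/\theta)$.*

The proof is in Appendix A.

*Proof of Theorem IV.1.* Take an optimal set of at most $k-1$ centers. In any state, some object is not the unique nearest object of any center. By (1), $\Delta_{\min}\le2\,\mathrm{OPT}_{k-1}$.

Fix an absolute $\theta$ for which Theorem IV.3 gives probability at most $1/2$. If $L\eta>\theta$, then $\bar C\le L^2\Gamma/\theta^2$. Otherwise Lemma IV.2, Markov's inequality and (3) give
$$\tfrac12\le\mathbb P(\Delta_{t_n}>\theta\bar C)+\mathbb P(z_n\ne t_n)\le\Big(\frac1\theta+1\Big)\frac{6L\cdot\mathrm{OPT}_{k-1}+\Gamma}{\bar C}.\qquad∎$$

## V. Performance without spare slots

We now show that stars are the only source of polynomial loss. The next definition is a finite, metric version of Kottman's separation constant [17].

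**Definition V.1.** A metric space has *property $(K,m)$*, with $m\ge1$, if it contains no points $y,v_0,\dots,v_m$ such that
$$d(v_a,v_b)>K\max\big(d(v_a,y),d(v_b,y)\big)\quad\text{for all }a\ne b.$$

For $K\ge1$, the property passes from $C_a$ to $\min(C_a,1)$.

**Theorem V.2.** *Assume Condition (E) and property $(K,m)$, with $K=1$ or $\sqrt2\le K\le2$. Then every stationary law satisfies*
$$\bar C\lesssim\big(k^{K-1}+m^5+L^2\big)\,(\mathrm{OPT}_k+k^2q).$$

The proof is in Appendix B.

**Corollary 1.** *Under Condition (E), the approximation ratio of qLRU-ΔC is as follows.*

| Catalogs | Ratio |
|---|---|
| All compact metric spaces | $\Theta(k)$ |
| Compact subsets of $\ell_p$, $1\le p\le\infty$ | $\Theta(k^{K_p-1})$ |
| Euclidean, unrestricted dimension | $\Theta(k^{\sqrt2-1})$ |
| Any norm, fixed dimension $\nu$ | $\Omega(\log k/\log\log k)$ and $O_\nu(\log^2k)$ |

*Proof.* The lower bounds are Theorems III.1 and III.2. Every metric space has property $(2,1)$.

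In a normed space, translate $y$ to the origin. Vectors violating the property are nonzero, and they still violate it after normalization. Indeed, $\|v-tv'\|\le1-t+t\|v-v'\|$ for unit vectors $v,v'$ and $0\le t\le1$. In dimension $\nu$, a volume comparison then gives property $(1,3^\nu)$.

In $\ell_p$, let $r=\min(p,p/(p-1))$. Any $n$ vectors satisfy
$$\sum_{a,b}\|v_a-v_b\|^r\le2n\sum_a\|v_a\|^r.$$
This classical inequality [18] follows by Riesz–Thorin interpolation between the triangle inequality and the Euclidean case. So among $m+1$ unit vectors, two are within distance $(2+2/m)^{1/r}\le K_p(1+1/m)$. Apply Theorem V.2 with $m=\lceil L\rceil$ and $K=\min(2,K_p(1+1/m))$. All three terms are then $O(k^{K_p-1})$. ∎

*Remark 1.* Condition (E) cannot simply be dropped. Let refresh come first, let $k=2$, and take the points $0,r,1$ with popularities $r,\ r^2,\ 1-r-r^2$, for small $r$. Then $\mathrm{OPT}_2\le r^3$. While the point $r$ is stored, an insertion of $0$ refreshes it with probability $1-r$. As $q\to0$, an insertion of $1$ finds it at the tail with probability $O(r)$. Each of its visits therefore causes $\Omega(1/r)$ insertions on average. While it is absent, it enters at rate $qr^3$, and while it is present the cost is at least $r^2$. Since insertions occur at rate $q\bar C$, we get $\bar C\gtrsim r^2$.

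## VI. Conclusion and future work

For metric costs and vanishing $q$, the local optimality predicted by the characteristic time approximation can hide a polynomial loss. Under Condition (E), its exponent in $\ell_p$ is set by how far apart many points of a unit ball can be. One spare slot reduces the loss to a polylogarithmic factor in every metric.

Three questions remain open. The polylogarithmic bounds leave a gap between $\log k/\log\log k$ and $\log^2k$. Our upper bounds are multiplicative only for $q\lesssim\mathrm{OPT}_k/k^2$, and they give no convergence rate. Finally, they do not cover non-metric costs such as squared distances.

## References

[1] G. Neglia, M. Garetto, and E. Leonardi. Similarity caching: Theory and algorithms. *IEEE/ACM Trans. Netw.*, 30(2):475–486, 2022. arXiv:1912.03888.

[2] F. Falchi, C. Lucchese, S. Orlando, R. Perego, and F. Rabitti. A metric cache for similarity search. *LSDS-IR*, 2008.

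[3] S. Pandey, A. Broder, F. Chierichetti, V. Josifovski, R. Kumar, and S. Vassilvitskii. Nearest-neighbor caching for content-match applications. *WWW*, 2009.

[4] D. D. Biton and R. Friedman. From exact hits to close enough: Semantic caching for LLM embeddings. arXiv:2603.03301.

[5] G. Neglia, E. Leonardi, G. Ricardo, and T. Spyropoulos. A Swiss army knife for caching in small cell networks. arXiv:1912.10149.

[6] Y. Ben Mazziane, S. Alouf, G. Neglia, and D. S. Menasche. Performance model for similarity caching. arXiv:2309.12149.

[7] A. Sabnis, T. Si Salem, G. Neglia, M. Garetto, E. Leonardi, and R. K. Sitaraman. GRADES: Gradient descent for similarity caching. *INFOCOM*, 2021.

[8] T. Si Salem, G. Neglia, and D. Carra. Ascent similarity caching with approximate indexes. arXiv:2107.00957.

[9] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong. Continuous semantic caching for low-cost LLM serving. arXiv:2604.20021.

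[10] P. A. Franaszek and T. J. Wagner. Some distribution-free aspects of paging algorithm performance. *J. ACM*, 21(1), 1974.

[11] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 33(3), 2004.

[12] A. Meyerson. Online facility location. *FOCS*, 2001.

[13] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[14] S. Lattanzi and C. Sohler. A better k-means++ algorithm via local search. *ICML*, 2019.

[15] D. Choo, C. Grunau, J. Portmann, and V. Rozhoň. k-means++: Few more steps yield constant approximation. *ICML*, 2020.

[16] L. Breiman. The strong law of large numbers for a class of Markov chains. *Ann. Math. Statist.*, 31, 1960.

[17] C. A. Kottman. Packing and reflexivity in Banach spaces. *Trans. Amer. Math. Soc.*, 150, 1970.

[18] J. H. Wells and L. R. Williams. *Embeddings and Extensions in Analysis*. Springer, 1975.

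## Appendix A: Proof of Theorem IV.3

Let $O=\{o_j\}$ attain $\mathrm{OPT}_k$ with as few *centers* as possible. Its Voronoi cells $P_j$ have masses $\lambda_j>0$. Put $e_j=\Gamma/k+\int_{P_j}d(x,o_j)\lambda(dx)$. For $x\in P_j$, let
$$s(x)=d(x,o_j)+\frac{e_j}{\lambda_j},\qquad w(x)=\frac{e_j}{s(x)},\qquad\sigma(x)=\frac{\lambda_j}{w(x)}\ge1.$$
The function $\ln w$ is bounded, and
$$\sum_je_j\le2\Gamma,\qquad\int_{P_j}s\,d\lambda\le2e_j,\qquad\int_{P_j}d(x',x)\lambda(dx')\le\lambda_js(x)=e_j\sigma(x).\tag{4}$$
Let $D_n=d(x_n,S_n)$ and $\delta_n=d(z_n,S_{n+1})$ be the insertion and eviction distances.

**Lemma A.1.** *$\ln D_n$ and $\ln\delta_n$ are integrable, and $\mathbb E\ln D_n\le\mathbb E\ln\delta_n+2$.*

*Proof.* Fix $r>0$, and consider the length of a shortest Hamiltonian path through the stored objects in the metric $\min(d/r,1)$. Adding $x_n$ does not decrease it, and increases it by at least 1 if $D_n\ge r$. Removing $z_n$ then decreases it by at most $\min(1,2\delta_n/r)$, because $z_n$ can be put back at an end of the path or next to its nearest neighbor. By stationarity,
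$$\mathbb P(D_n\ge r)\le\mathbb E\min(1,2\delta_n/r)=\mathbb P(2\delta_n/U\ge r),$$
where $U$ is independent and uniform on $(0,1)$. So $2\delta_n/U$ stochastically dominates $D_n$. Now $\ln D_n$ is integrable by (2), $\delta_n\le1$, and $\mathbb E\ln(2/U)<2$. ∎

**Lemma A.2.** $\mathbb P(\delta_n<4s(z_n))\le24\eta$.

*Proof.* We may assume $\eta\le1/2$. By (3) and (4),
$$\mathbb P\big(4s(z_n)>\eta\rho(z_n)\big)\le\frac{4\int s\,d\lambda}{\eta\bar C}\le16\eta.$$
It remains to show that $\mathbb P(\delta_n\le\eta\rho(z_n))\le8\eta$.

*Mark* $x_n$ if $D_n\le4\eta\rho(x_n)$, which has probability at most $4\eta$ by (2). Mark also the objects of $S_0$. Call $v,v'$ *close* if $d(v,v')\le4\eta\min(\rho(v),\rho(v'))$. If two close objects belong to some $S_n+x_n$, the later one to be inserted is marked.

Consider the eviction of an object $z$ with a neighbor $y\in S_{n+1}$ at distance at most $\eta\rho(z)$. If $z$ is marked, charge the eviction to $z$. Otherwise charge it to $y$. Since $\rho$ is 1-Lipschitz, $y$ and $z$ are close, so in this case $y$ is marked and was inserted after $z$.

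Suppose that two unmarked objects $z,z'$ were charged to the same $y$. Both were stored when $y$ arrived, and $d(z,z')\le\eta(\rho(z)+\rho(z'))$ makes them close. One of them would be marked, a contradiction. So each marked object is charged at most twice. Taking expectations over $N$ steps and letting $N\to\infty$ gives the bound $8\eta$. ∎

The next lemma adapts the test swaps of [11].

**Lemma A.3.** *For every set $U$ of $k-1$ objects there are a set $J$ of at most two indices and numbers $\beta_j\ge0$, with $\sum_j\beta_j\le4\Gamma$, such that*
$$\Delta_{\min}(U+x)\le\beta_j+e_j\sigma(x)\qquad\text{whenever }x\in P_j,\ j\notin J.$$

*Proof.* Map each center to a nearest object of $U$. Let $n_0,n_1,n_2$ count the objects that receive zero, one, and several centers. Let $n'$ count the centers that share their object. Then $n'\le k-n_1=n_0+n_2+1$ and $n_2\le n'/2$, so $n'\le2n_0+2$.

If $o_j$ does not share its object, let $y_j$ be that object. Assign all but at most two of the other centers to objects $y_j$ that receive no center, using each such object at most twice. Let $J$ index the unassigned centers, and put $\beta_j=0$ on $J$. For $j\notin J$, let $\beta_j$ be the integral of $2d(\cdot,O)$ over the points whose unique nearest object in $U$ is $y_j$. Then $\sum_j\beta_j\le4\Gamma$.

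Remove $y_j$ from $U+x$, and consider a point $x'$ that loses its unique nearest object. If $x'\in P_j$, it can use $x$, at a total cost of at most $e_j\sigma(x)$ by (4). If $x'\in P_i$ with $i\ne j$, it can use the image of $o_i$, which is not $y_j$. This costs at most $2d(x',o_i)$ more than before. ∎

*Proof of Theorem IV.3.* We compare the insertion of step 0 with the eviction of step 1. Let $M_n=C_n+\bar C$ and
$$V=\frac{w(z_1)\delta_1}{M_2},\qquad H=\frac{M_0}{w(x_0)D_0},\qquad Y=VH.$$
By stationarity, (3) and Lemma A.1,
$$\mathbb E\ln Y\ge-2.\tag{5}$$
Write $j$ for the index of the cell of $x_0$, and $\sigma=\sigma(x_0)$. Define
$$\mathcal B=\{\delta_1<4s(z_1)\}\cup\{D_0<2s(x_0)\}\cup\{C_1<\eta\bar C\}.$$
Lemma A.2 and (2)–(4) give $\mathbb P(\mathcal B)\le24\eta+8\eta^2+\eta\le33\eta$.

*Bound on $V$.* Let $z_1\in P_h$, and suppose that $\delta_1\ge4s(z_1)$. Integrating $d(x',S_2)-d(x',z_1)\ge\delta_1-2d(x',z_1)$ over $P_h$ gives $\Lambda_1\ge\lambda_h\delta_1/2\ge w(z_1)\delta_1/2$. If instead $\delta_1<4s(z_1)$, then $w(z_1)\delta_1\le4e_h\le8\bar C$. Since $\Lambda_1\le C_2$,
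$$V\le8\ \text{ always},\qquad V\le2\Lambda_1/\bar C\ \text{ on }\mathcal B^c.\tag{6}$$

*Bound on $H$.* Let $\mathcal H$ consist of $\mathcal F_0$ and the order of the queue when $x_0$ arrives. Given $\mathcal H$, the request $x_0$ has density $d(\cdot,S_0)/C_0$. Also $\int_{P_i}d\lambda/w\le2$ and $\mathbb E[M_0/C_0]\le2$. So for $\mathcal H$-measurable weights $a_i\ge0$ whose sum is at most a constant $a$,
$$\mathbb E[a_jH]\le4a.\tag{7}$$
In particular $\mathbb EY\le32k$.

*Bound on $\sigma$.* Suppose that $x\in P_i$ satisfies $d(x,S_0)\ge2s(x)$, and let $R_i=d(o_i,S_0)$. The triangle inequality gives $d(x,S_0)\le2R_i$ and $R_i\ge2e_i/\lambda_i$. The second inequality implies $\int_{P_i}d(\cdot,S_0)\,d\lambda\ge\lambda_iR_i/2$. By (4), the integral of $\sigma(x)d(x,S_0)$ over all such $x\in P_i$ is at most $4\lambda_iR_i$. Summing over $i$ and dividing by $C_0$,
$$\mathbb E[\sigma;\mathcal B^c]\le8.\tag{8}$$

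*Main estimate.* The object $z_0$ is one of the last two in the queue. Apply Lemma A.3 to the two possible sets $S_0-z_0$. Let $J$ be the union of the two index sets, and let $b_i$ be $e_i$ plus the two values of $\beta_i$. These are $\mathcal H$-measurable, with $|J|\le4$ and $\sum_ib_i\le10\Gamma$.

If $j\notin J$, then $\Delta_{\min}(S_1)\le b_j\sigma$. As $b_j\ge\Gamma/k$, Lemma IV.2 gives $\mathbb E[\Delta_{t_1}\mid\mathcal F_1]\le5Lb_j\sigma$. On $\mathcal B^c$ we have $V\le2\Delta_{t_1}/\bar C+8\cdot\mathbf 1\{z_1\ne t_1\}$ and $C_1\ge\eta\bar C$. The second part of Lemma IV.2 then gives
$$\mathbb E[V\mathbf 1_{\mathcal B^c}\mid\mathcal F_1]\le\frac{50Lb_j\sigma}{\eta\bar C}\qquad\text{if }j\notin J.$$
By (7), $\mathbb E[Y/\sigma;\,\mathcal B^c,\,j\notin J]\le2000L\eta\le2000\theta$.

Let $\mathcal G=\mathcal B^c\cap\{\Lambda_1\le\theta\bar C\}$. For $j\in J$ we use (7) with weights supported on $J$, together with $V\le2\theta$ on $\mathcal G$ and $V\le8$ elsewhere. Altogether,
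$$\mathbb E[Y/\sigma;\mathcal G]\lesssim\theta,\qquad\mathbb E[Y/\sigma;\mathcal B^c]\lesssim1.$$

Finally, use the inequalities

- $\ln Y\le\ln k+Y/k$ on $\mathcal B$,
- $\ln Y\le\ln\theta+Y/(\sigma\theta)+\sigma$ on $\mathcal G$,
- $\ln Y\le Y/\sigma+\sigma$ on the remaining event.

With (5) and (8) they yield
$$-2\le33\eta\ln k+\mathbb P(\mathcal G)\ln\theta+O(1).$$
Since $\eta\ln k\le1$, we obtain $\mathbb P(\mathcal G)\lesssim1/\ln(1/\theta)$. The same bound holds for $\mathbb P(\mathcal B)\le33\theta$. ∎

## Appendix B: Proof of Theorem V.2

We keep $O,P_j,\lambda_j,e_j$ from Appendix A. The plan is to show that a typical step exchanges two leaves of a hub, and that hubs are rarely inserted but cannot be evicted too rarely.

Let $\varepsilon$ be a small absolute constant, fixed in part C. Implied constants may depend on it, except in $O(\varepsilon)$. Choose $\theta$ so that Theorem IV.3 gives probability at most $\varepsilon$. We may assume that $L\eta$ is below any given constant, since otherwise $\bar C\lesssim L^2\Gamma$. Put
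$$u=\eta\bar C\ge\Gamma,\qquad\mu=\frac{\varepsilon\theta\bar C}{4L},$$
and assume $L\eta\le\theta$, $5\eta\le\varepsilon$ and $100u\le\mu$.

### A. Regular steps

Call $x\in P_i$ *central* if $\lambda_id(x,o_i)\le u$. Since $\rho$ is 1-Lipschitz and has mean $\bar C$,
$$\lambda_i\rho(o_i)\le2\bar C.\tag{9}$$
The non-central part of $P_i$ has mass at most $\lambda_ie_i/u$, and $\rho(x)\le d(x,o_i)+\rho(o_i)$. By (3), each of $x_n,z_n$ fails to be central with probability at most $\eta^2+4\eta\le\varepsilon$.

Call a state $S$ *matched* if $\Delta_{\min}(S)\ge\mu$. By (1), each of its $k$ objects is then the unique nearest object of some center. So there are exactly $k$ centers, and each $o_i$ is matched bijectively to its nearest object $v_i$. Let $B_i$ be the open ball around $o_i$ whose radius is half the distance to the nearest other center. These balls are disjoint. A matched state has three properties.

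- **(M1)** $\Delta_{v_i}(S)$ is within $2u$ of $\lambda_i[d(o_i,S-v_i)-d(o_i,v_i)]$, by (1).
- **(M2)** Every stored $v\ne v_i$ satisfies $\lambda_i[d(o_i,v)-d(o_i,v_i)]\ge\mu-2u$. In particular, a stored central object of $P_i$ equals $v_i$.
- **(M3)** If $v_i\notin B_i$, then $\Delta_{v_i}(S)\le4\lambda_id(o_i,v_i)+2u$. In particular, stored central objects lie in their balls.

For (M3), let $r=d(o_i,v_i)$. Another center $o_l$ is within $2r$ of $o_i$. Then $d(o_l,v_l)\le d(o_l,v_i)\le3r$, so $d(o_i,v_l)\le5r$.

The *hub* $y_n$ of step $n$ is the object of $S_n$ nearest to the center of the cell of $x_n$, with ties broken by the order at the start of the step. An object $v\in S_n-y_n$ is *exposed* if $d(v,v')>Kd(v,y_n)$ for every other $v'\in S_n-y_n$. By property $(K,m)$, at most $m$ objects are exposed.

Step $n$ is *regular* if:

- (a) $x_n$ and $z_n$ are central, and $\Lambda_n>\theta\bar C$;
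- (b) $S_n$ and $S_{n+1}$ are matched;
- (c) $z_n=t_n$ and $T_n<\tau_n$;
- (d) $\xi_v\le\ln(k/\varepsilon)$ for all $v$, and $\xi_v\le\ln(m/\varepsilon)$ for all exposed $v$.

**Lemma B.1.** *A step is regular with probability $1-O(\varepsilon)$. In a regular step, $x_n$ and $z_n$ lie in different cells.*

*Proof.* Suppose that (a) holds and $S_n$ is matched, with $x_n\in P_j$ and $z_n\in P_h$. Applying (1) to $S_n+x_n$ gives $\Lambda_n\le\lambda_hd(o_h,x_n)+2u$. If $j=h$ this is at most $3u$, contradicting (a). So $j\ne h$. By (M2), $x_n$ is then strictly closer to $y_n$ than to $z_n$.

Let $\mathcal A$ be the event that (a) holds and $\Delta_{t_n}(S_n)\le(3L\Delta_{\min}(S_n)+\Gamma)/\varepsilon$. By Lemma IV.2, $\mathbb P(\mathcal A^c)\le4\varepsilon$. On $\mathcal A\cap\{z_n=t_n\}$ the state $S_n$ is matched. Hence the event that $z_n=t_n$ is the unique nearest object of $x_n$ is contained in $\mathcal A^c$.

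The tail can escape eviction only when it is the unique nearest object of $x_n$. By Condition (E), it is then evicted at least as often as it escapes. Thus $\mathbb P(z_n\ne t_n)\le4\varepsilon$, and $S_n$ is matched with probability at least $1-8\varepsilon$. By stationarity, so is $S_{n+1}$.

In a matched state, $T_n\ge\tau_n$ has probability at most $2kq/\mu\le\varepsilon$. Condition (d) fails with probability at most $2\varepsilon$, because the exposed set depends only on $\mathcal F_n$ and $x_n$. ∎

### B. Geometry of a regular step

Consider a regular step from $S$ to $S'$ that inserts $x\in P_j$, evicts $z\in P_h$, and has hub $y$. In $S'$, the center $o_j$ is matched to $x$, and the centers other than $o_j,o_h$ keep their objects. Hence $y$ is matched to $o_j$ in $S$ and to $o_h$ in $S'$.

Let $r=d(o_h,y)$ and $r'=d(o_j,y)$. By (M1),
$$|\Delta_z(S)-\lambda_hr|\le3u,\qquad|\Delta_x(S')-\lambda_jr'|\le3u.\tag{10}$$
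Since $d(y,z)\le2r$ and $d(y,x)\le2r'$, we also have $\Delta_y(S)\le2\lambda_jr+2u$ and $\Delta_y(S')\le2\lambda_hr'+2u$. All four marginal costs are at least $100u$, so
$$\Delta_y(S)\,\Delta_y(S')\le5\,\Delta_z(S)\,\Delta_x(S').\tag{11}$$

Put $\beta=\Delta_y(S')/\Delta_z(S)$, and recall that $\Delta_z(S)>\theta\bar C$. By (M3) and (10),
$$y\notin B_h\ \Longrightarrow\ \beta\le5.\tag{12}$$
If $z$ is not exposed, some object of $S'-y$ is within $Kr+3d(o_h,z)$ of $o_h$. Then $\Delta_y(S')\le(K-1)\Delta_z(S)+8u$. This is impossible for $K=1$, so
$$z\text{ not exposed}\ \Longrightarrow\ K\ge\sqrt2\ \text{ and }\ \beta\le K-1+1/L.\tag{13}$$

Define $\varphi(v)=\min(1,d(v,O)/\rho(v))$, with $\varphi=1$ where $\rho=0$. We claim that
$$\varphi(y)\gtrsim\max\big(1/L,\ \min(1,\beta)\big).\tag{14}$$
Let $y\in P_i$. In at least one of $S,S'$, the hub is not matched to $o_i$, so (M2) gives $\lambda_id(y,O)\ge\mu/2$. With (9), this yields $\rho(y)\lesssim L\,d(y,O)$.

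For the other bound, (9) and (10) give $\rho(y)\le r+2\bar C/\lambda_h\lesssim r$. If $i=h$, then $d(y,O)=r$. Otherwise the object matched to $o_i$ in $S'$ is within $2d(y,O)$ of $y$. Then $\Delta_y(S')\le2\lambda_hd(y,O)+2u$, whence $d(y,O)\ge\beta r/3$. This proves (14).

Finally, by (c), $z$ is the oldest object. Let $N=m$ if $z$ is exposed, and $N=k$ otherwise. From (d) and $q<1/k^2$,
$$\Delta_z(S)T_n\le\frac{\xi_z}{1-q}\le\ln\min(N,k)+O(1).\tag{15}$$

### C. Two consecutive steps

**Lemma B.2.** *For small enough $\varepsilon$, the following event has probability at least $1/20$: steps 0 and 1 are regular, $y_0\notin B_h$ where $z_0\in P_h$, and*
$$T_1\le(1+O(1/L))\,T_0+O(1)/\Delta_{x_0}(S_1).\tag{16}$$

*Proof.* Count the balls $B_i$ that contain a stored object. This number falls by at most one per step, and its mean change is zero. It rises by one in a regular step with $y\in B_h$: the ball $B_h$ remains occupied, while $B_j$ was empty and receives $x$. Such steps thus have probability at most $1/2$. So the event $\mathcal E$ that step 0 is regular and $y_0\notin B_h$ has probability at least $1/2-O(\varepsilon)\ge1/3$.

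Let $\tilde\xi_v$ be the exponentials of step 1, and add an independent one for $z_0$. Put
$$T'=\max_{v\in S_0}\tilde\xi_v/\Delta'_v(S_0).$$
Given $\mathcal F_0$, the variable $T'$ is independent of step 0 and has the same distribution function $F$ as $T_0$. When $S_0$ is matched, $F$ is continuous and $F(T_0)$ is conditionally uniform. Therefore
$$\mathbb P(\mathcal E,\ T'\le T_0)=\mathbb E[F(T_0);\mathcal E]\ge\mathbb P(\mathcal E)^2/2\ge1/18.$$
Require in addition that step 1 is regular and that $\tilde\xi_{x_0}\le\ln(1/\varepsilon)$. For small $\varepsilon$ the probability remains at least $1/20$.

We check (16) on this event. Since step 1 is regular, $T_1$ is the age of $z_1$. If $z_1=x_0$, then (16) is immediate.

Otherwise $z_1\in S_0$. Also $y_1\ne x_0$, because a central object is always matched to its own center, whereas a hub changes center. So $y_1\in S_0-z_1$. Let $z_1\in P_l$. By (M1) and (M2) in $S_0$, and by (10) for step 1,
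$$\Delta_{z_1}(S_0)\le\lambda_ld(o_l,y_1)+2u\le\Delta_{z_1}(S_1)+5u\le(1+1/L)\Delta_{z_1}(S_1).$$
Hence $T_1\le(1+1/L)T'/(1-q)$, and (16) follows. ∎

### D. Balancing insertions and evictions of hubs

By (3), $\mathbb E\varphi(z_n)\le\Gamma/\bar C$. An object $v$ is at the tail if all other ages are smaller than both $A_v$ and $\tau_n$. Condition on the other ages and on $\tau_n$, and note that the largest of these ages is at most $T_n$. With Condition (E), this gives
$$\frac{\Gamma}{\bar C}\ge\frac12\,\mathbb E\Big[\mathbf 1\{T_n<\tau_n\}\sum_{v\in S_n}\varphi(v)\,e^{-\Delta_v(S_n)T_n}\Big].\tag{17}$$

Let $R=k^{K-1}+m^5+L^2$. On the event of Lemma B.2, we show that the term of $y=y_0$ in (17) is $\gtrsim1/R$ for $n=0$ or for $n=1$. We use the notation of part B for step 0. By (11), one of two cases holds.

1. $\Delta_y(S_0)\le\Delta_z(S_0)/5$. Then (15) gives $e^{-\Delta_y(S_0)T_0}\gtrsim N^{-1/5}$.
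2. $\Delta_y(S_1)\le25\,\Delta_x(S_1)$. Then (12), (15) and (16) give $e^{-\Delta_y(S_1)T_1}\gtrsim N^{-\beta}$.

In case 1, and in case 2 with $\beta\le1/5$, the term is $\gtrsim N^{-1/5}/L$ by (14). If $z$ is exposed, then $Lm^{1/5}\le R$. If not, then $K\ge\sqrt2$ by (13), and $Lk^{1/5}\lesssim R$.

In case 2 with $\beta>1/5$, the term is $\gtrsim N^{-\beta}$ by (14). If $z$ is exposed, then $N^\beta\le m^5$ by (12). If not, then $N^\beta\lesssim k^{K-1}$ by (13).

Adding (17) for $n=0$ and $n=1$ gives $\Gamma/\bar C\gtrsim1/R$, which is the theorem. ∎
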